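# Max-pooled block selection needs superlinear width under QK-Norm

Claude

*Autonomous unpublished manuscript*

*A lower bound for monotone Quest-style scores on isotropic keys*

## Abstract

Block-sparse attention ranks blocks of $B$ keys by a pooled summary, usually the mean key or Quest's min/max box. Rossi (2026) found that the box loses to the mean on a model with QK-Norm, and that uncertainty-gated routing recovers only part of the loss. We bound how far the box can be repaired.

Our setting has one needle, with correlation $\alpha\in(0,1)$ to the query, among independent isotropic normalised keys, as $B\to\infty$. We allow every *envelope score*: max-pool $m$ arbitrary features of the keys, then add nondecreasing query-dependent readouts of them. For an explicit $\mu(\alpha)>1$, every such score with $m\le B^{\mu(\alpha)-\varepsilon}$ is asymptotically no better than chance. For $\alpha\ge2/3$ the exponent is $2/(1+\alpha^2)$, and a thresholded readout of Quest's own summary attains it in sufficiently high dimension. As $\alpha\to0$ the exponent tends to $2$. By comparison, the mean succeeds once the head dimension is much larger than $B$, whereas Quest's score needs dimension at least $B^{2-o(1)}$.

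## 1 Introduction

A block-sparse attention layer reads only the key blocks that a cheap selector ranks highest. The selector has a *backbone*, which scores blocks, and a budget rule, which decides how many to keep. Rossi (2026) improves the budget rule with a router that enlarges the kept set when the cutoff is nearly tied. It is tested on mean pooling and on the min/max bound of Quest (Tang et al., 2024).

Those experiments contain a reversal. Quest is the better backbone on three models. On the fourth, which normalises queries and keys (QK-Norm), its paired recall on LongBench-v2 is $0.33$, against $0.90$ for the mean. The router raises Quest only to $0.48$. Rossi attributes the reversal to lost variation in magnitude and predicts it for other QK-Norm models.

Several repairs suggest themselves: rotate the box, add directions, learn nonlinear features, change the readout, or route more carefully.

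**This paper.** We treat these repairs together. An *envelope score of width $m$* assigns to a query $q$ and a block $K$ the value

$$
S(q,K)=\sum_{i=1}^m\psi_i\Big(q,\ \max_{y\in K}f_i(y)\Big),\qquad \psi_i(q,\cdot)\text{ nondecreasing}. \tag{1}
$$

The features $f_i$ and readouts $\psi_i$ are arbitrary real Borel functions, fixed before the data are drawn. We place no limit on their precision or complexity.

**The obstruction is polynomial.** On independent isotropic normalised keys, every score of this form needs polynomially more width than the mean to detect a planted needle.

**Contributions.** All statements concern the model of Section 2.1 as $B\to\infty$.

1. A width lower bound $B^{\mu(\alpha)-o(1)}$ for all envelope scores, in every head dimension (Theorem 1). Below it, no router that keeps a vanishing fraction of top-ranked blocks finds the needle with constant probability (Corollary 1).
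2. An envelope score of width $B^{2/(1+\alpha^2)+\varepsilon}$, in that head dimension, which uses only what Quest already stores (Theorem 2). The exponents match for $\alpha\ge2/3$.
3. A proof of the reversal. If each block has one key scaled by a factor above $\sqrt2$, and the needle is such a key, Quest needs fewer dimensions than the mean before normalisation and more after it (Proposition 1).

## 2 Background and related work

### 2.1 Block scoring with a planted needle

Let $\gamma=\mathcal N(0,I_d)$ and fix $\alpha\in(0,1)$. The query is $q\sim\gamma$. The needle is $x=\alpha q+\sqrt{1-\alpha^2}\,\xi$, where $\xi\sim\gamma$ is independent of $q$. The *needle block* $K^\star$ holds $x$ followed by $B-1$ independent draws from $\gamma$. A *haystack block* $K^\circ$ holds $B$ independent draws.

To model variation in magnitude, we multiply the first key of every block by a constant $L\ge1$. *QK-Norm* replaces each query and key $v$ by $\hat v=\sqrt d\,v/\|v\|$, which erases $L$.

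Write $S^\star$ and $S^\circ$ for the scores of the two blocks against the same query. The *advantage* of $S$ is

$$
\operatorname{Adv}(S)=\sup_t\ \big\{\mathbb P(S^\star>t(q))-\mathbb P(S^\circ>t(q))\big\},
$$

where $t$ ranges over Borel functions. A sequence of scores is *blind* if $\operatorname{Adv}(S)\to0$, and it *separates* if $\mathbb P(S^\star>S^\circ)\to1$. It cannot do both, since $\mathbb P(S^\star>S^\circ)\le\frac12+\operatorname{Adv}(S)$.

### 2.2 The backbone landscape

- **Mean pooling** scores $q\cdot\frac1B\sum_{y\in K}y$ and stores $d$ numbers. Xiao et al. (2025) derive its signal-to-noise ratio, of order $\sqrt{d/B}$. Our statements about the mean are versions of their calculation, included for comparison.
- **Quest** scores $\sum_i\max_{y\in K}q_iy_i$. This is an envelope score of width $2d$, with features $\pm y_i$ and weights $(\pm q_i)_+$.
- **Distance-sensitive Bloom filters** (Kirsch and Mitzenmacher, 2006; Engels et al., 2021) count the occupied hash cells among those the query selects. They are envelope scores with binary features.

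### 2.3 Lower bounds

Goswami et al. (2017) and Biton et al. (2026) bound the bits needed for distance-sensitive membership. Jayaram (2026) and Jayaram et al. (2026) bound the dimension of single-vector embeddings that approximate maximum inner products in the worst case. These bounds allow arbitrary encoders, so they do not distinguish max pooling from mean pooling.

The closest techniques are the hypercontractive bounds for locality-sensitive hashing and filtering (Motwani et al., 2007; Andoni et al., 2017; Christiani, 2017). We borrow their use of small-set expansion. Those bounds charge a query for every filter it opens. An envelope score reads all its features for free and adds up weak evidence from sets that may overlap arbitrarily. Lemmas 1 and 2 handle this aggregation. We know of no earlier superlinear bound for the class (1) in this model.

## 3 Method

This section outlines the lower bound. Appendix A gives the full proof.

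### 3.1 Step 1: make every feature rare

We reveal most keys of the block. After that, a fresh key raises any given feature with probability at most about $1/B$. We rescale the score so that its remaining fluctuation near the threshold has size one. It then suffices to show that the needle rarely adds more than one.

### 3.2 Step 2: turn concentration into moment bounds

Since features are rare, the remaining score behaves like a polynomial of bounded degree. Its concentration gives two bounds outside a set of keys of measure about $1/B$. Single keys add little beyond a common baseline, and the contributions of two keys overlap little. The second bound also limits the baseline to about $\sqrt m/B$.

### 3.3 Step 3: bound the needle's contribution

The needle could gain from the exceptional set, from increments larger than the baseline, or from many smaller increments. Hypercontractivity bounds all three. The first two require width about $B^{2/(1+\alpha^2)}$. The third gives the other term in (2) below.

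## 4 Results

### 4.1 The width of an envelope score

**Setup.** Let $s=(3+\sqrt{1+8\alpha^2})/4\in(1,\frac32)$, so that $(2s-1)(s-1)=\alpha^2$. Define

$$
\mu(\alpha)=\min\Big\{\frac2{1+\alpha^2},\ \frac{2s}{3s-2}\Big\}\in(1,2). \tag{2}
$$

**Theorem 1 (lower bound).** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$. In the model of Section 2.1 with QK-Norm, the supremum of $\operatorname{Adv}(S)$ over all dimensions $d$ and all envelope scores of width at most $B^{\mu(\alpha)-\varepsilon}$ tends to zero as $B\to\infty$.*

Let $\bar\Phi$ be the standard normal upper tail. Define $\tau$ by $\bar\Phi(\tau)=1/B$, and put $a=2\alpha\tau/(1+\alpha^2)$.

**Theorem 2 (construction).** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$. In the same model, if $d\ge B^{2/(1+\alpha^2)+\varepsilon}$, the following envelope score of width $d$ separates:*

$$
S(q,K)=\sum_{i=1}^d\mathbf 1[\hat q_i>a]\ \mathbf 1\Big[\max_{y\in K}\hat y_i>\tau\Big]. \tag{3}
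$$

The proofs are in Appendices A and B.

**Read.** The second term in (2) equals $2\big/\big(1+\frac{2\alpha^2}{s(2s-1)}\big)$. Hence $\mu(\alpha)\ge2/(1+2\alpha^2)$ always. The two theorems match when $s(2s-1)\ge2$, that is, when $\alpha^2\ge(5-\sqrt{17})/2$. This includes every $\alpha\ge2/3$.

| $\alpha$ | 0.2 | 0.4 | 0.6 | 2/3 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|
| necessary exponent | 1.866 | 1.631 | 1.439 | **1.385** | **1.220** | **1.105** |
| sufficient exponent | 1.923 | 1.724 | 1.471 | **1.385** | **1.220** | **1.105** |

### 4.2 What a router can recover

**Setup.** The candidates are one needle block and $N-1$ independent haystack blocks. Blocks that are always kept are not counted. As in Rossi (2026), a block's *tile score* is its largest score over a group of query rows. One row is $q$, and the other rows, if any, are jointly independent of all keys. Ties are broken by an independent uniform order.

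**Corollary 1.** *The needle block is among the top $k$ with probability at most $2k/N+\operatorname{Adv}(S)$. If a router keeps the top $\hat k$ blocks, where $\hat k$ is any random variable with $\mathbb E\hat k\le\bar k$, it keeps the needle with probability at most $3\sqrt{\bar k/N}+\operatorname{Adv}(S)$.*

*Proof.* A block in the top $k$ by tile score is in the top $k$ either for $q$ alone or for the maximum over the other rows. For the needle block, the second event has probability at most $k/N$ by exchangeability.

Given the other blocks and the tie order, the first event is a threshold test on $S^\star$. A haystack block in the needle block's place would pass with probability at most $k/N$ on average. Non-strict tests are limits of strict ones, so the first event has probability at most $k/N+\operatorname{Adv}(S)$.

For the router, apply this bound at rank $u=\sqrt{\bar kN}$ and add $\mathbb P(\hat k>u)\le\bar k/u$. ∎

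**Read.** Below the width in Theorem 1, Rossi's router with expansion factor $\rho$ has recall at most $2\rho k/N+o(1)$. Even a router that knows the needle's rank fails when $\bar k=o(N)$.

### 4.3 Where the reversal comes from

**Proposition 1.** *Fix $\alpha\in(0,1)$, $L\ge1$ and $\varepsilon>0$ in the model of Section 2.1.*

*(a) With QK-Norm, the mean separates if $d/B\to\infty$, and Quest is blind if $d\le B^{2-\varepsilon}$.*

*(b) Without QK-Norm, the mean is blind if $d/B\to0$, and Quest separates if $d\ge B^{2/L^2+\varepsilon}$.*

The proof is in Appendix C.

**Read.** For $L>\sqrt2$, normalisation reverses which backbone needs fewer dimensions. After normalisation, the readout (3) lowers Quest's exponent from at least $2$ to $2/(1+\alpha^2)$ with no extra storage. For $\alpha\ge2/3$, no envelope score lowers the width exponent further.

### 4.4 Limitations

1. **The model is idealised.** The results are asymptotic and assume independent isotropic keys. They give no numerical guarantee at $B=64$ and do not establish the reversal for every trained model.
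2. **A gap remains for weak needles.** The exponents differ when $\alpha^2<(5-\sqrt{17})/2$.
3. **Monotonicity cannot simply be dropped.** Split the sphere into $m\gg B$ cells of equal measure. Let $f_i$ be a positive injective code of the key on cell $i$, and zero elsewhere. With high probability the needle is alone in its cell, so an unrestricted readout can decode it. We leave open the intermediate case of linear readouts with signed weights.

## Conclusion

For independent isotropic keys, the QK-Norm reversal extends from Quest to every monotone additive readout of max-pooled features. Such a score needs polynomially more width than the mean, and a sparse router cannot make up the difference. For $\alpha\ge2/3$ the optimal width exponent is $2/(1+\alpha^2)$.

## Appendix A: Step-by-step proof of the lower bound

### A.1 Setting and tools

Fix $\varepsilon,\beta\in(0,1)$ and let $m\le B^{\mu(\alpha)-\varepsilon}$. We show that $\operatorname{Adv}(S)\le\beta+o(1)$. Constants $C$ and all $o(1)$ bounds depend only on $\alpha,\varepsilon,\beta$, and $B$ is taken large. Normalisation erases $L$ and can be absorbed into $f_i$ and $\psi_i$, so we work with Gaussian vectors and $L=1$. Integrals are against $\gamma$. Put

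$$
\kappa=\varepsilon/20,\qquad \theta=B^{-1+\kappa},\qquad n=\lfloor B^{1-2\kappa}\rfloor,\qquad r=\lfloor B^{1-3\kappa}\rfloor,
$$

$$
\eta=B^{-1+4\kappa},\qquad b=\eta\sqrt m,\qquad \ell=1+3\ln B.
$$

We use three published results.

- **(T1) Gaussian hypercontractivity** (Nelson, 1973; O'Donnell, 2014, Ch. 11). If $p,p'>1$ and $(p-1)(p'-1)\ge\alpha^2$, then $\mathbb E[u(q)v(x)]\le\|u\|_p\|v\|_{p'}$ for all $u,v\ge0$.
- **(T2) Bonami's inequality** (O'Donnell, 2014, Ch. 9). A polynomial $Z$ of degree at most $D$ in independent uniform signs satisfies $\mathbb EZ^4\le9^D(\mathbb EZ^2)^2$.
- **(T3) Noise sensitivity** (Harsha et al., 2009, Theorem 1.3). Flip each coordinate of a uniform sign vector independently with probability $\nu$. The sign of a polynomial of degree at most $D$ changes with probability at most $2^{O(D)}\nu^{1/(4D+6)}$.

**Observation 1 (level sets).** *For a set $V$ and a function $f$, let $\lambda(y)=\gamma\{z\in V:f(z)\ge f(y)\}$. Then*

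$$
\gamma\{y\in V:\lambda(y)\le u\}\le u\quad(u\ge0),\qquad\int_{V\cap\{\lambda\ge B^{-3}\}}\lambda^{-1}\le\ell.
$$

*Proof.* The first set is an increasing union of upper level sets of $f$ in $V$, each of measure at most $u$. The integral is therefore at most $\int_0^{B^3}\min(1,1/u)\,du=\ell$. ∎

For the next two lemmas, fix sets $A_1,\dots,A_m$ with $\gamma(A_i)\le\theta$. Let $Y_0$ be the set of points lying in more than $B^{-\kappa}/\theta$ of them. Markov's inequality gives $\gamma(Y_0)\le m\theta^2B^\kappa=o(1)$.

Given functions $g_i\ge0$ that vanish outside $A_i$, and independent $y_1,\dots,y_n\sim\gamma$, define

$$
G=\sum_i\max_{j\le n}g_i(y_j),\qquad H(y)=\sum_ig_i(y),\qquad J(y,z)=\sum_i\min\{g_i(y),g_i(z)\}.
$$

Thus $H$ is the contribution of one key alone, and $J$ is the overlap between two keys.

### A.2 Concentration bounds increments and overlaps

**Lemma 1.** *Suppose $\mathbb P(G\in I)\ge\beta$ for some interval $I$ of length one. Then there is a set $X$ with $\gamma(X)\le\eta$ such that $V=(X\cup Y_0)^c$ satisfies*

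$$
\int_V(H-b)_+^2\le\eta,\qquad\iint_{V\times V}J^2\le\eta^2. \tag{4}
$$

The proof uses the idea that random restrictions concentrate low-degree polynomials, as in Kabanets et al. (2017). Its truncation of a double sum follows the pattern of Kallenberg and Szulga (1989).

*Proof.* **(i) A polynomial of bounded degree.** Draw $2n$ independent points $y_j^+,y_j^-\sim\gamma$. For $\omega\in\{\pm1\}^n$, let $F(\omega)=\sum_i\max_jg_i(y_j^{\omega_j})$. For uniform $\omega$, this has the law of $G$.

Put $D=\lceil3/\kappa\rceil$. Call the sample *regular* if every $A_i$ contains fewer than $D$ of its points. Regularity fails with probability at most $m(2n\theta)^D=o(1)$. On a regular sample, each summand of $F$ depends on fewer than $D$ signs, so $\deg F\le D$.

**(ii) A restriction of small variance.** Put each $j\le n$ into a set $R$ independently with probability $4r/n=o(1)$. Then $|R|\ge2r$ with probability $1-o(1)$. Fix the signs outside $R$ uniformly at random, and call the resulting polynomial $F_R$. Let $\pi$ be the probability, over the signs in $R$, that $F_R\in I$.

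We have $\mathbb E\pi\ge\beta$. The quantity $\mathbb E[\pi(1-\pi)]$ is the probability that $F$ starts in $I$ and leaves it when the signs in $R$ are resampled. By (T3) at the two endpoints of $I$, this is $o(1)$. With $c_0=9^{-D}/10$ we get

$$
\mathbb P(\pi\ge1-c_0)\ge\mathbb E\pi-\mathbb E[\pi(1-\pi)]/c_0\ge\beta-o(1).
$$

Suppose the sample is regular and $\pi\ge1-c_0$. The difference $Z$ of two independent evaluations of $F_R$ has $\mathbb P(|Z|>1)\le2c_0$. If $\operatorname{Var}F_R>1$, then $\mathbb EZ^2>2$, and (T2) with the Paley–Zygmund inequality gives $\mathbb P(|Z|>1)\ge9^{-D}/4>2c_0$. Hence, with probability at least $\beta-o(1)$,

$$
\text{the sample is regular},\qquad|R|\ge2r,\qquad\operatorname{Var}F_R\le1. \tag{5}
$$

**(iii) Fourier coefficients.** Write $z_j=y_j^+$ for $j\in R$. Call feature $i$ *clean* if $A_i$ contains no sample point other than these $z_j$. Let $H^{\rm cl}$ and $J^{\rm cl}$ be the sums defining $H$ and $J$, restricted to clean features.

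Fix one or two slots in $R$, and let $O_i$ be the maximum of $g_i$ over the points chosen in all other slots. If the sample is regular and $i$ is clean, then $O_i=0$ with probability at least $2^{-D}$ over the signs in $R$. The identity $\max(O,u)=O+(u-O)_+$ therefore gives

$$
2\widehat{F_R}(\{j\})\ge2^{-D}H^{\rm cl}(z_j)-H(y_j^-). \tag{6}
$$

For two slots $j,l$, use

$$
\max(O,u,v)=O+(u-O)_++(v-O)_+-(\min(u,v)-O)_+.
$$

Only the last term contributes to the coefficient of $\omega_j\omega_l$. So if $J$ vanishes on $(z_j,y_l^-)$, $(y_j^-,z_l)$ and $(y_j^-,y_l^-)$, then

$$
4\,|\widehat{F_R}(\{j,l\})|\ge2^{-D}J^{\rm cl}(z_j,z_l). \tag{7}
$$

Let $\delta=\beta/8$ and $h=\inf\{u\ge0:\gamma(H>u)\le\delta\}$, so that $\gamma(H>h)\le\delta\le\gamma(H\ge h)$. Put $h'=2^{D+1}h$. Let $J_0$ equal $J$ on $Y_0^c\times Y_0^c$ and zero elsewhere. Conditioning on $R$ and the $z_j$ fixes every term of

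$$
\Sigma=\sum_{j\in R}(H(z_j)-h')_+^2+\sum_{\{j,l\}\subseteq R}J_0(z_j,z_l)^2.
$$

Under this conditioning, each feature fails to be clean with probability at most $2n\theta=o(1)$.

- Call the term of $j$ *good* if $H^{\rm cl}(z_j)\ge H(z_j)/2$ and $H(y_j^-)\le h$. By Markov's inequality, this fails with probability at most $4n\theta+\delta$.
- Call a nonzero pair term *good* if $J^{\rm cl}(z_j,z_l)\ge J(z_j,z_l)/2$ and the three vanishing conditions for (7) hold. Since $z_j,z_l\notin Y_0$, this fails with probability at most $4n\theta+2B^{-\kappa}+m\theta^2=o(1)$.

By Markov's inequality again, good terms carry at least half of $\Sigma$ with probability at least $1-2\delta-o(1)$. On a regular sample, (6) and (7) bound each good term by $4^{D+3}$ times the corresponding squared Fourier coefficient. If (5) also holds, Parseval's identity gives $\Sigma\le C_0:=2\cdot4^{D+3}$.

The set $R$ is independent of the sample. Keeping its first $2r$ elements shows that, for independent $z_1,\dots,z_{2r}\sim\gamma$,

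$$
\mathbb P\Big(\sum_{j\le r}(H(z_j)-h')_+^2+\sum_{j\le r<l}J_0(z_j,z_l)^2\le C_0\Big)\ge\beta/2. \tag{8}
$$

**(iv) From samples to integrals.** Chebyshev's inequality gives

$$
\operatorname{Var}Z\le c\,\mathbb EZ\ \text{ and }\ \mathbb EZ\ge2C_0\quad\Longrightarrow\quad\mathbb P(Z\le C_0)\le4c/\mathbb EZ. \tag{9}
$$

Apply this with $c=1$ to $\sum_{j\le r}\min\{(H(z_j)-h')_+^2,1\}$. By (8), the mean of this sum is at most $C$. So $X_1=\{H>h'+1\}$ satisfies

$$
\gamma(X_1)\le C/r,\qquad\int_{X_1^c}(H-h')_+^2\le C/r. \tag{10}
$$

Next put $W=\min(J_0^2,1)$, $C_1=\max(2C_0,16/\beta)$ and $X_2=\{y:r\int W(y,\cdot)>C_1\}$. If one of $z_1,\dots,z_r$ lies in $X_2$, then (9) bounds the conditional probability of the event in (8) by $\beta/4$. Thus $(1-\gamma(X_2))^r\ge\beta/4$, and $\gamma(X_2)\le C/r$.

Let $W'$ equal $W$ on $X_2^c\times X_2^c$ and zero elsewhere. For $Z=\sum_{j\le r<l}W'(z_j,z_l)$, only terms that share an index are correlated, so

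$$
\operatorname{Var}Z\le r^2\iint W'^2+2r^3\int\Big(\int W'\Big)^2\le(1+2C_1)\,\mathbb EZ.
$$

Now (8) and (9) give $\iint W'\le C/r^2$.

Take $X=X_1\cup X_2$, so that $\gamma(X)\le C/r\le\eta$. On $V\times V$ we have $J\le h'+1$, and hence $J^2\le(h'+1)^2W'$. Therefore

$$
\iint_{V\times V}J^2\le C(h'+1)^2/r^2. \tag{11}
$$

**(v) The baseline.** Let $v_i=\iint_{V\times V}\min\{g_i(y),g_i(z)\}^2$. Then $\sum_iv_i\le\iint_{V\times V}J^2$. With $\lambda_i(y)=\gamma\{z\in V:g_i(z)\ge g_i(y)\}$, we also have $g_i(y)\lambda_i(y)\le\sqrt{v_i}$.

By Observation 1, the set $V'=\{y\in V:\lambda_i(y)\ge B^{-3}\text{ for all }i\}$ has measure $1-o(1)$, and

$$
\frac{\delta h}2\le\int_{V'}H\le\ell\sum_i\sqrt{v_i}\le C\,\frac{\ell\sqrt m}{r}\,(h'+1).
$$

Since $\ell\sqrt m/r=o(1)$, this forces $h'\le C\ell\sqrt m/r\le\min(1,b)$. Substituting into (10) and (11) proves (4). ∎

### A.3 The needle's increment

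Now let the functions depend measurably on the query. We write $g_i^q$, $G^q$ and $H^q$.

**Lemma 2.** *Suppose each $g_i^q\ge0$ vanishes outside $A_i$ and is a nondecreasing function of a feature $f_i$ that does not depend on $q$. Suppose that, for every $q$, some interval of length one contains $G^q$ with probability at least $\beta$. Then $\mathbb P(H^q(x)>1)=o(1)$.*

*Proof.* Lemma 1 supplies sets $X_q$ and $V_q$, and its explicit construction is jointly measurable. Put $p=1+\alpha^2$.

First remove the points that are exceptional for too many queries:

$$
Y_1=\{z:\mathbb P_q(z\in X_q)>\eta B^\kappa\}.
$$

Fubini's theorem and Markov's inequality give $\gamma(Y_1)\le B^{-\kappa}$. Let $\Omega=(Y_0\cup Y_1)^c$, and define

$$
U_i(x)=\{z\in\Omega:f_i(z)\ge f_i(x)\},\qquad\lambda_i(x)=\gamma(U_i(x)),
$$

$$
\Omega'=\{x\in\Omega:\lambda_i(x)\ge B^{-3}\text{ for all }i\}.
$$

None of these depends on $q$. Observation 1 gives $\gamma(\Omega')=1-o(1)$ and $\int_{\Omega'}\lambda_i^{-1}\le\ell$.

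**(i) The exceptional set.** Call $(q,x)$ *covered* if $x\in\Omega'$ and $\gamma(U_i(x)\cap X_q)>\lambda_i(x)/2$ for some $i$. The kernel

$$
\Gamma(x,z)=\max_i\frac{\mathbf 1[z\in U_i(x)]}{\lambda_i(x)}\quad(x\in\Omega'),\qquad\Gamma(x,z)=0\quad(x\notin\Omega'),
$$

vanishes for $z\in Y_1$. It satisfies $\iint\Gamma^2\le\sum_i\int_{\Omega'}\lambda_i^{-1}\le m\ell$. A covered pair has $\int_{X_q}\Gamma(x,\cdot)>1/2$. Apply (T1) for each fixed $z$, with exponent $p$ on $q$ and exponent $2$ on $x$:

$$
\mathbb P(\text{covered})\le2\int\mathbb P_q(z\in X_q)^{1/p}\,\|\Gamma(\cdot,z)\|_2\,d\gamma(z)\le2(\eta B^\kappa)^{1/p}\sqrt{m\ell}. \tag{12}
$$

**(ii) Pointwise bounds.** Define

$$
u_i(q)=\int_{V_q}(g_i^q)^2\,\mathbf 1[g_i^q\ge2b],\qquad v_i(q)=\iint_{V_q\times V_q}\min\{g_i^q(y),g_i^q(z)\}^2.
$$

Pointwise, $\sum_ig_i^2\mathbf 1[g_i\ge2b]\le H^2\mathbf 1[H\ge2b]\le4(H-b)_+^2$. So (4) gives $\sum_iu_i\le4\eta$ and $\sum_iv_i\le\eta^2$.

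Suppose $x\in\Omega'$ and $(q,x)$ is not covered. For every $i$, the set $U_i(x)\setminus X_q$ lies in $V_q$ and has measure at least $\lambda_i(x)/2$. By monotonicity, $g_i^q\ge g_i^q(x)$ on this set. There are two cases.

- If $g_i^q(x)\ge2b$, then $x\in A_i$ and $g_i^q(x)\le\sqrt{2u_i(q)/\lambda_i(x)}$.
- Otherwise, $g_i^q(x)\le\min\{2b,\ 2\sqrt{v_i(q)}/\lambda_i(x)\}$.

Bounding the minimum by a weighted geometric mean gives

$$
H^q(x)\le\sum_i\sqrt{2u_i(q)}\ \frac{\mathbf 1_{A_i\cap\Omega'}(x)}{\lambda_i(x)^{1/2}}\ +\ 2b^{1-1/s}\sum_iv_i(q)^{1/(2s)}\ \frac{\mathbf 1_{\Omega'}(x)}{\lambda_i(x)^{1/s}}. \tag{13}
$$

**(iii) Large increments.** Hölder's inequality gives $\|\mathbf 1_{A_i\cap\Omega'}\lambda_i^{-1/2}\|_p\le\theta^{1/p-1/2}\sqrt\ell$. Use (T1) with exponents $(2,p)$, then Cauchy–Schwarz over $i$. The first sum in (13) has expectation at most

$$
\sqrt{8m\eta\ell}\ \theta^{1/p-1/2}\le\sqrt{8m\ell}\ \eta^{1/p}. \tag{14}
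$$

**(iv) Small increments.** Use (T1) with exponents $(2s,s)$, then Hölder's inequality over $i$. The second term in (13) has expectation at most

$$
2b^{1-1/s}\ell^{1/s}\sum_i(\mathbb Ev_i)^{1/(2s)}\le2b^{1-1/s}\,\ell\,m^{1-1/(2s)}\eta^{1/s}=2\ell\,\eta\,m^{(3s-2)/(2s)}. \tag{15}
$$

By (2), $\sqrt m\le B^{1/p-\varepsilon/2}$ and $m^{(3s-2)/(2s)}\le B^{1-\varepsilon/2}$. Hence (12), (14) and (15) are each $O(\ell B^{5\kappa-\varepsilon/2})=o(1)$. Markov's inequality applied to the right side of (13) finishes the proof. ∎

### A.4 Proof of Theorem 1

Split the needle block into $x$, the keys $y_1,\dots,y_n$, and a set $K_0$ of $B-1-n$ further keys. Let $M_i=\max_{K_0}f_i$ and $A_i=\{f_i>M_i\}$.

A single key $y$ satisfies $\gamma(f_i>f_i(y))>\theta$ with probability at most $1-\theta$. So every $A_i$ has measure at most $\theta$, except with probability $m(1-\theta)^{B-1-n}=o(1)$. Condition on such a $K_0$, and put

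$$
g_i^q(y)=\big(\psi_i(q,f_i(y))-\psi_i(q,M_i)\big)_+.
$$

This function vanishes outside $A_i$ and is nondecreasing in $f_i(y)$. The block without its needle has score $S^-=S(q,K_0)+G^q$, and $S^\star\le S^-+H^q(x)$.

Adding an independent key in place of $x$ produces a haystack block with score at least $S^-$. Fix a threshold $t$ and write $T=t(q)-S^-$. The conditional advantage at $t$ is then at most $\mathbb P(0\le T<H^q(x))$. Define

$$
\Delta(q)=\inf\{u\ge0:\mathbb P(0\le T\le u\mid q)\ge\beta\}\in[0,\infty].
$$

Since $\mathbb P(0\le T<\Delta(q)\mid q)\le\beta$, the conditional advantage is at most $\beta+\mathbb P(H^q(x)>\Delta(q))$.

For any $\zeta>0$, the functions $g_i^q/(\Delta(q)+\zeta)$ satisfy the hypotheses of Lemma 2. We read them as zero when $\Delta(q)=\infty$. Thus $\mathbb P(H^q(x)>\Delta(q)+\zeta)=o(1)$, uniformly in $\zeta$, $t$, $K_0$, $d$ and the score. Let $\zeta\downarrow0$ and average over $K_0$ to get $\operatorname{Adv}(S)\le\beta+o(1)$. Since $\beta$ was arbitrary, the theorem follows. ∎

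## Appendix B: The thresholded readout

Score (3) is a Bloom-style count over asymmetric spherical-cap filters (Andoni et al., 2017; Christiani, 2017). The choice of threshold parallels calculations in sparse mixture detection (Cai et al., 2011).

*Proof of Theorem 2.* First evaluate (3) on the unnormalised Gaussian vectors, with $L=1$. Let $p_1=\mathbb P(q_1>a)$ and $p_2=\mathbb P(q_1>a,\ x_1>\tau)$. Since $\tau^2\sim2\ln B$,

$$
p_1=B^{-\frac{4\alpha^2}{(1+\alpha^2)^2}+o(1)},\qquad p_2\ge\frac1B\,\bar\Phi\Big(\frac{a-\alpha\tau}{\sqrt{1-\alpha^2}}\Big)=B^{-1-\frac{\alpha^2(1-\alpha^2)}{(1+\alpha^2)^2}+o(1)}.
$$

Consequently $p_1/B=o(p_2)$ and $p_2^2/p_1\ge B^{-2/(1+\alpha^2)-o(1)}$.

The difference $S^\star-S^\circ$ is a sum of $d$ independent terms. Each has second moment at most $p_1$ and mean

$$
(1-1/B)^{B-1}(p_2-p_1/B)\ge p_2/3.
$$

The assumption on $d$ gives $\sqrt{dp_1}=o(dp_2)$. By Chebyshev's inequality, $S^\star-S^\circ\ge dp_2/4$ with probability $1-o(1)$.

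Now normalise, and put $\zeta=\ln B/\sqrt d$. By Gaussian concentration, all $2B+1$ norms lie in $\sqrt d\,[1-\zeta,1+\zeta]$ with probability $1-o(1)$. On this event, term $i$ can change only if $|q_i-a|\le\zeta a$, or if $q_i>a$ and some key $y$ has $|y_i-\tau|\le\zeta\tau$.

Since $\zeta\tau^2\to0$, the first possibility has probability $O(\zeta a^2p_1)$. For the second, each independent key contributes $O(\zeta\tau^2p_1/B)$. The needle contributes $O(\zeta\tau p_1)$, because the density of $x_i$ given $q_i$ is bounded. So the expected number of terms that can change is $O(\sqrt d\,p_1\ln^2B)=o(\sqrt{dp_1})$. By Markov's inequality, the difference stays positive with probability $1-o(1)$. ∎

## Appendix C: The reversal

*Proof of Proposition 1(a).* **Mean.** We have $\hat q\cdot\hat x/d\to\alpha$ in probability. Given $q$, the other $2B-1$ inner products are independent and centred, each with variance $d$. Their signed sum has standard deviation at most $\sqrt{2Bd}=o(d)$, so the mean separates.

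**Quest.** Theorem 1 covers $d\le B$, so assume $B\le d\le B^{2-\varepsilon}$ and put $\kappa=\varepsilon/20$. Let $S^-$ be the score of the needle block without its needle.

With probability $1-o(1)$, every normalised coordinate has absolute value at most $\ln B$. By exchangeability of the keys, the needle is the block's maximum or minimum in $2d/B$ coordinates on average. Hence $S^\star-S^-\le\Delta:=dB^{-1+\kappa}$ with probability $1-o(1)$. As in A.4, it remains to bound $\mathbb P(t(q)-\Delta<S^-\le t(q))$.

Among $B-1$ independent standard Gaussians, the gap between the two largest absolute values, multiplied by $\sqrt{2\ln B}$, converges to an exponential law. With probability $1-o(1)$, normalisation moves each value by at most $B^{-1/3}$. By Markov's inequality, with probability $1-o(1)$ there are at least $d/2$ coordinates $i$ in which both the normalised gap and $|\hat q_i|$ are at least $B^{-\kappa}$.

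Condition on $q$, on the absolute values of all entries of the $B-1$ keys, and on all their signs except that of the largest entry in each coordinate. The remaining signs $\omega_i$ are independent and uniform. Moreover $S^-=c+\sum_ic_i\omega_i$, with $2|c_i|\ge B^{-2\kappa}$ in at least $d/2$ coordinates.

By the Littlewood–Offord inequality (Erdős, 1945), such a sum lies in any half-open interval of length $B^{-2\kappa}$ with probability $O(d^{-1/2})$. The advantage is therefore at most

$$
O\big((1+\Delta B^{2\kappa})/\sqrt d\big)+o(1)=O(B^{3\kappa-\varepsilon/2})+o(1)=o(1).\qquad∎
$$

*Proof of Proposition 1(b).* **Mean.** The query and the needle block's mean are jointly Gaussian, with coordinatewise correlation $\alpha L/\sqrt{B-1+L^2}$. The Kullback–Leibler divergence from the haystack case is

$$
-\frac d2\ln\Big(1-\frac{\alpha^2L^2}{B-1+L^2}\Big)=O(d/B).
$$

Pinsker's inequality shows that the mean is blind.

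**Quest.** The difference $S^\star-S^\circ$ is a sum of $d$ independent terms, each with second moment $O(\ln B)$. Let $M$ be the maximum of $B-1$ independent standard Gaussians, and let $\varphi(u)=\mathbb E\max(Lu,M)$, which is convex. By symmetry and the Gaussian covariance identity, each term has mean

$$
2\operatorname{Cov}\big((q_1)_+,\varphi(x_1)\big)=2\int_0^\alpha\mathbb E_u\big[\mathbf 1[q_1>0]\,\varphi'(x_1)\big]\,du\ \ge\ \alpha\,\mathbb E\varphi'(x_1).
$$

Here $\mathbb E_u$ uses correlation $u$. The inequality holds because nondecreasing functions of positively correlated Gaussians have nonnegative covariance. Finally,

$$
\mathbb E\varphi'(x_1)=L\,\mathbb P(Lx_1>M)\ge L\,\bar\Phi(\tau/L)\,(1-1/B)^{B-1}=B^{-1/L^2+o(1)}.
$$

Chebyshev's inequality gives separation when $d\ge B^{2/L^2+\varepsilon}$. ∎
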